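\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\tS}{\tilde S}
\newcommand{\hS}{\hat S}
\newcommand{\bS}{\bar S}
\newcommand{\Wass}{\mathsf{Wass}}
\DeclareMathOperator{\artanh}{artanh}

\title{Critical Learning Rates and Non-convergence of Real-time Recurrent Learning (RTRL) for a class of Stable Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

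\begin{document}
\maketitle

\begin{abstract}
Real-time recurrent learning (RTRL) updates the parameters of a recurrent neural network while the network is running. Lam, Sirignano and Spiliopoulos proved that it converges from every initialization, for every Robbins--Monro schedule, on sigmoid networks with a small weight bound $C_\phi$. Their proof rests on the stability of the network at frozen parameters. We show that this stability is not enough once $C_\phi$ reaches $4$. We construct a single neuron that forgets its state in $m$ steps, for every frozen parameter and along every data path, and on which RTRL oscillates forever from an open set of initial parameters. The forward derivative grows like the inverse of the learning rate and cancels its decay. We also determine the largest initial learning rate that guarantees convergence for all networks that forget in $m$ steps. It is infinite for $C_\phi<4$, of exact order $m^{-7/2}$ for $C_\phi=4$, and $e^{-\Theta(m)}$ for $C_\phi>4$. At $C_\phi=4$ the expected gradient norm in the counterexample stays of order $m$, the largest order possible.
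\end{abstract}

\section{Introduction}

Real-time recurrent learning (RTRL) \cite{WZ} trains a recurrent neural network (RNN) on one long data sequence $(X_t,Y_t)$ without truncating the chain rule. Let $g(s,x;\theta)$ be the update of the hidden layer and $\hat y(s;\theta)$ the prediction. The algorithm carries a hidden layer $\bS_t$ and a forward derivative $\hS_t$, with $\hS_0=0$:
\begin{align}
\bS_{t+1}&=g(\bS_t,X_t;\theta_t),\notag\\
\hS_{t+1}&=\partial_s g(\bS_t,X_t;\theta_t)\,\hS_t+\partial_\theta g(\bS_t,X_t;\theta_t),\notag\\
G_t&=\big(\hat y(\bS_t;\theta_t)-Y_t\big)\big(\hS_t^\top\nabla_s\hat y(\bS_t;\theta_t)+\nabla_\theta\hat y(\bS_t;\theta_t)\big),\notag\\
\theta_{t+1}&=\theta_t-\alpha_tG_t.\label{eq:rtrl}
\end{align}
Its aim is to minimize the long-run loss $L(\theta)=\lim_{t\to\infty}\frac12\E(\hat y(S_t;\theta)-Y_t)^2$ of the \emph{frozen} network $S_{t+1}=g(S_t,X_t;\theta)$.

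The usual justification is a separation of time scales. Since $\alpha_t\to0$, the parameter should eventually be almost constant, and $\hS_t$ should then be close to the derivative of the frozen network. Lam, Sirignano and Spiliopoulos \cite{LSS} made this rigorous for sigmoid networks whose weights are bounded by a constant $C_\phi$. Under smallness conditions that imply $C_\phi<1$, they show that the frozen network and its derivatives are geometrically ergodic, uniformly in $\theta$. They then prove that $\E|\nabla L(\theta_t)|\to0$ for every initialization and every Robbins--Monro schedule. One might expect this conclusion to hold for as long as the frozen networks remain uniformly stable.

In this paper we show that it does not, and we quantify what is lost. The parameter moves at speed $\alpha_t|\hS_t|$, and its motion can make $\hS_t$ grow like $1/\alpha_t$. The time scales then never separate. Let $\alpha^*(m)$ be the largest initial learning rate that guarantees convergence whenever all frozen networks forget their state in $m$ steps. We prove that
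\begin{equation}\label{eq:tri}
\alpha^*(m)=\begin{cases}\infty,&C_\phi<4,\\ \Theta(m^{-7/2}),&C_\phi=4,\\ e^{-\Theta(m)},&C_\phi>4.\end{cases}
\end{equation}
Thus $4$ is the exact limit of the theorem in \cite{LSS}. In our counterexamples $\nabla L$ is bounded and globally Lipschitz, so gradient descent on $L$ with the same schedule does drive the gradient to zero. The failure is caused by RTRL itself.

The mechanism is as follows. A neuron with recurrent weight $4$ is neutrally stable at its midpoint, and it forgets only because the input pushes it away from there. We choose inputs that no frozen weight can cancel, and labels that make the trained weight oscillate so that it does cancel them. The same picture suggests the exponent. A displacement $u$ causes forgetting at rate $u^2$, so forgetting in $m$ steps needs $u\approx m^{-1/2}$, which an input of size $m^{-3/2}$ produces. In $m$ steps the weight travels a distance $m\alpha|\hS|\approx\alpha m^2$. These two quantities agree when $\alpha\approx m^{-7/2}$. The main work is to prove that the cancellation is attracting and that it survives as $\alpha_t\to0$.

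Besides \cite{LSS}, convergence of recurrent online learning was proved by Kuan, Hornik and White \cite{KHW} under restrictions on the weights. Mass\'e and Ollivier \cite{MO} proved local convergence of RTRL near a stable optimum for a sufficiently small overall learning rate. Farr et al.\ \cite{Farr} bound the error in $\hS_t$ under one-step contraction and bounded updates. The negative results that we know have other causes. The frozen model is unstable in \cite[Proposition 1]{MH}. Ergodicity degenerates as $\theta\to\infty$ in the introductory example of \cite{ATV}. The MIT rule, a relative of RTRL in adaptive control, is unstable at a large constant gain \cite{Parks}. In our example the frozen stability is uniform, the iterates are bounded and the gain vanishes. We know of no earlier example of this kind for RTRL, nor of a sharp bound on its admissible learning rate.

Several ingredients are borrowed. The step from bounded forward derivatives to convergence is the Poisson equation method of \cite{BMP,LSS}, and the case $C_\phi<4$ needs nothing more. That slow variation preserves stability is classical \cite{Desoer}. That argument alone gives $m^{-4}$ at $C_\phi=4$, and we gain a factor $\sqrt m$ from an energy estimate. The linear stability of our oscillation is an instance of stabilization by periodic forcing, as in Kapitza's pendulum \cite{Kapitza}.

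Section \ref{S:model} gives the model and the main results. Section \ref{S:frozen} studies the frozen network, and Section \ref{S:conv} proves convergence below the critical learning rate. Section \ref{S:example} constructs the counterexample, and Section \ref{S:trap} proves that RTRL fails on it. Two elementary facts are proved in the appendices.

\section{RNN Model, Assumptions and Main Results}\label{S:model}

We write $|\cdot|$ for the Euclidean norm and its operator norm.

\subsection{Data sequence}

\begin{assumption}\label{A:data}
The process $U_t=(X_t,Z_t)$ is a time-homogeneous Markov chain on a compact state space $E\subset[-1,1]^{d+d_Z}$. For some $L_\wp<1$, its kernel satisfies
\[
\Wass_2\big(\wp(\su,\cdot),\wp(\su',\cdot)\big)\le L_\wp\|\su-\su'\|_{\max},\qquad \su,\su'\in E,
\]
where the Wasserstein distance is taken in the max-norm. The labels are $Y_t=f(U_t,\eta_t)$, with $f$ bounded and Lipschitz and $(\eta_t)$ i.i.d.\ and independent of $(U_t)$.
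\end{assumption}

This is the data assumption of \cite{LSS}, with the contraction required on the state space of the chain. The set $E$ may be the whole cube. In our counterexamples it is finite.

\subsection{Network and learning rates}

As in \cite{LSS}, the parameter is $\theta=(A,W,B,b)\in\R^{N\times d}\times\R^{N\times N}\times\R^N\times\R$, and
\[
g(s,x;\theta)=\sigma\Big(\frac1d\phi(A)x+\frac1N\phi(W)s\Big),\qquad \hat y(s;\theta)=\langle\lambda(B),s\rangle+\lambda(b),\qquad s\in[0,1]^N.
\]
Here $\sigma(y)=1/(1+e^{-y})$, and the functions $\sigma,\phi,\lambda$ act entrywise.

\begin{assumption}\label{A:net}
The functions $\phi,\lambda$ are $C^2$ and $|\phi|\le C_\phi$. The quantities $N$, $d$, $|f|$, $|\phi'|$, $|\phi''|$, $|\lambda|$, $|\lambda'|$, $|\lambda''|$ are at most $K$.
\end{assumption}

\begin{assumption}\label{A:lr}
The schedule $(\alpha_t)$ is positive and non-increasing, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$.
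\end{assumption}

These assumptions are in force throughout. A \emph{problem} is a choice of data and network that satisfies the first two.

\begin{definition}
A word $(x_0,\dots,x_{m-1})$ is \emph{forgetting} if the frozen network driven by it satisfies $|\partial S_m/\partial S_0|\le\frac12$ for all $\theta$ and all $S_0\in[0,1]^N$. A problem \emph{forgets in $m$ steps} if, from every initial state in $E$, the word $(X_0,\dots,X_{m-1})$ is almost surely forgetting.
\end{definition}

Since $\sigma'=\frac14(1-(2\sigma-1)^2)$, the Jacobian $J_t=\partial_sg(S_t,X_t;\theta)$ is
\begin{equation}\label{eq:J}
J_t=(I-D_t^2)\,\sW(\theta),\qquad D_t=\mathrm{diag}(2S_{t+1}-1),\qquad \sW(\theta)=\frac{\phi(W)}{4N}.
\end{equation}
Hence $|J_t|\le|\sW(\theta)|\le C_\phi/4$. If $C_\phi<4$, every problem forgets in $m$ steps for large $m$. For any $C_\phi$, Proposition \ref{P:frozen} shows that a problem that forgets has a loss $L$ with a bounded Lipschitz gradient. When $C_\phi\le4$ it gives $|\nabla L|\le Cm$.

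\subsection{Main results}

We say that RTRL \emph{converges} if $\nabla L(\theta_t)\to0$ almost surely, and hence in $L^1$, for all $\theta_0$ and $\bS_0$. Our first result is the counterexample.

\begin{theorem}[Non-convergence at $C_\phi=4$]\label{T:four}
There are absolute constants $K_0,C_0,c>0$, and for every large $m$ a number $\epsilon_m>0$, with the following property. Suppose that
\begin{equation}\label{eq:bad}
\inf_{t\ge0}\,(t+m)\alpha_t\ge C_0m^{-5/2}\qquad\text{and}\qquad\limsup_{t\to\infty}\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)<\epsilon_m .
\end{equation}
Then there is a problem with $N=1$, $d=3$, $C_\phi=4$ and $K=K_0$ that forgets in $m$ steps, and a nonempty open set of $\theta_0$, such that RTRL with $\bS_0=\frac12$ satisfies
\[
\liminf_{t\to\infty}\E|\nabla L(\theta_t)|\ge cm .
\]
Moreover, almost surely $\limsup_t|\nabla L(\theta_t)|\ge cm$, and $\alpha_t|\hS_t|$ converges to a positive constant of order $m^{-5/2}$.
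\end{theorem}

\begin{theorem}[Non-convergence for $C_\phi>4$]\label{T:above}
For each $C_\phi>4$ there is $c>0$ such that the following holds for all large $m$. Suppose that $\alpha_m\ge e^{-cm}$, and that $\alpha_t\le c$ and $\alpha_{t+1}\ge(1-c)\alpha_t$ for all $t\ge cm$. Then there is a problem with $N=1$, $d=3$ and $K=K_0$ that forgets in $m$ steps, and a nonempty open set of $\theta_0$, such that RTRL with $\bS_0=\frac12$ satisfies $\liminf_t\E|\nabla L(\theta_t)|\ge c$.
\end{theorem}

The next theorem shows that the learning rates in these examples are of the smallest possible order. At $C_\phi=4$ it also shows that growth of $\hS_t$ at rate $1/\alpha_t$ is necessary for failure.

\begin{theorem}[Convergence]\label{T:conv}
There is $c_0>0$, depending only on $K$ and $C_\phi$, such that RTRL converges on every problem that forgets in $m$ steps in each of the following cases:
\begin{enumerate}
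\item[(a)] $C_\phi<4$;
\item[(b)] $C_\phi=4$ and $\inf_{t\ge0}(t+m)\alpha_t<c_0m^{-5/2}$;
\item[(c)] $C_\phi>4$ and $\alpha_0\le c_0m^{-4}(C_\phi/4)^{-3m}$.
\end{enumerate}
If $C_\phi=4$, then for any schedule, almost surely either $\nabla L(\theta_t)\to0$ or $\liminf_t\alpha_t|\hS_t|\ge c_0m^{-5/2}$.
\end{theorem}

\begin{corollary}
Fix $C_\phi$ and $K\ge K_0$. Let $\alpha^*(m)$ be the supremum of all $\alpha$ such that RTRL converges on every problem that forgets in $m$ steps, for every schedule with $\alpha_0\le\alpha$. Then \eqref{eq:tri} holds as $m\to\infty$.
\end{corollary}

\begin{proof}
Theorem \ref{T:conv} gives the lower bounds. For the upper bounds take $\alpha_t=C_0m^{-7/2}(1+t/m)^{-3/4}$ in Theorem \ref{T:four} and $\alpha_t=2e^{-cm}(1+t/m)^{-1}$ in Theorem \ref{T:above}.
\end{proof}

\begin{remark}
At $C_\phi=4$, Theorems \ref{T:four} and \ref{T:conv} match for each regular schedule separately. For $\alpha_t=\alpha_0(1+t)^{-\gamma}$ with $\frac12<\gamma<1$, the critical $\alpha_0$ is of order $m^{\gamma-7/2}$. So each such schedule, however small $\alpha_0$ is, fails on some problem that forgets. A schedule with $\liminf_t t\alpha_t=0$ fails on none. For $C_\phi>4$, every schedule with $\alpha_{t+1}/\alpha_t\to1$ fails on some problem that forgets.
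\end{remark}

\section{Frozen Dynamics and the Poisson Equation}\label{S:frozen}

In Sections \ref{S:frozen} and \ref{S:conv} the problem forgets in $m$ steps, and
\[
\Gamma=\max(1,C_\phi/4)^m,\qquad \rho=2^{-1/m}.
\]
The constants $C,c$ depend only on $K$ and $C_\phi$. The constants $C_R$ may also depend on $R$, $m$ and the data. An input sequence is \emph{admissible} if any $m$ consecutive entries form a forgetting word. By the Markov property, $(X_t)$ is almost surely admissible.

\begin{lemma}\label{L:pert}
Let $(S_t,\tS_t)$ solve the first two recursions of \eqref{eq:rtrl} with a constant parameter $\theta$ and admissible inputs $x_t$. Let $(S'_t,\tS'_t)$ solve them with arbitrary parameters $\theta'_t$ and inputs $x'_t\in[-1,1]^d$. Put $\Delta_k=|\theta'_k-\theta|+|x_k'-x_k|$. Then $|\tS_t|\le C\Gamma(|\tS_0|+m)$, and
\begin{align*}
|S_t-S'_t|&\le2\Gamma\rho^t|S_0-S_0'|+C\Gamma\sum_{k<t}\rho^{t-k}\Delta_k,\\
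|\tS_t-\tS'_t|&\le2\Gamma\rho^t|\tS_0-\tS_0'|+C\Gamma\sum_{k<t}\rho^{t-k}(1+|\tS_k'|)(\Delta_k+|S_k-S'_k|).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi_{k,t}$ be the frozen flow from time $k$ to time $t$. Splitting the time interval into words of length $m$ gives $|\partial_s\Phi_{k,t}|\le2\Gamma\rho^{t-k}$ on the convex set $[0,1]^N$. The bound on $\tS_t$ follows by variation of constants. The bound on $S_t-S_t'$ follows from
\[
S'_t-S_t=\Phi_{0,t}(S'_0)-\Phi_{0,t}(S_0)+\sum_{k<t}\big[\Phi_{k+1,t}(S'_{k+1})-\Phi_{k+1,t}(g(S'_k,x_k;\theta))\big].
\]
Finally, $\partial_sg$ and $\partial_\theta g$ are Lipschitz. Hence $\tS'_{k+1}-\tS_{k+1}$ differs from $J_k(\tS'_k-\tS_k)$ by at most $C(1+|\tS'_k|)(\Delta_k+|S_k-S'_k|)$, and variation of constants applies again.
\end{proof}

Let $P_\theta$ be the kernel of the frozen chain $H_t=(U_t,S_t,\tS_t)$. For $h=(\su,s,\tilde s)$ define
\[
\bar G(h;\theta)=\big(\hat y(s;\theta)-\E f(\su,\eta_0)\big)\big(\tilde s^\top\lambda(B)+\nabla_\theta\hat y(s;\theta)\big).
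\]

\begin{proposition}\label{P:frozen}
The loss $L$ exists and does not depend on $(U_0,S_0)$. Its gradient is bounded by $C\Gamma m$ and is $C\Gamma^3m^3$-Lipschitz. There is $q<1$ such that
\begin{equation}\label{eq:erg}
|P^k_\theta\bar G(h;\theta)-\nabla L(\theta)|\le C_Rq^k\qquad\text{whenever }|\tilde s|\le R.
\end{equation}
The function $V=\sum_{k\ge0}(P_\theta^k\bar G-\nabla L)$ solves $V-P_\theta V=\bar G-\nabla L$. For $|\tilde s|\le R$ it satisfies
\begin{equation}\label{eq:V}
|V(h;\theta)|\le C_R,\qquad |V(h;\theta)-V(h;\theta')|\le C_R|\theta-\theta'|^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Start two chains at $h,h'$ with $|\tilde s|,|\tilde s'|\le R$, and couple the data optimally at each step. Optimal couplings can be chosen measurably \cite[Corollary 5.22]{Villani}. Then $\E\|U_k-U'_k\|_{\max}\le2L_\wp^k$. Lemma \ref{L:pert} gives $\E|H_k-H_k'|\le C_Rq^k$ for a fixed $q\in(\max(\rho,L_\wp),1)$.

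The forward derivatives stay below $C\Gamma(R+m)$, and $\bar G$ is Lipschitz in $h$ on that set. Conditioning on $H_j$, we obtain $|P_\theta^{k+j}\bar G(h)-P_\theta^k\bar G(h')|\le C_Rq^k$ for all $j$. So $P_\theta^k\bar G(h)$ converges at this rate, uniformly in $\theta$, to a limit independent of $h$. The same argument applies to the expected loss at time $k$. When $\tilde s=0$, the gradient of that expected loss is $P^k_\theta\bar G$. By uniform convergence the limit is $\nabla L$. This proves \eqref{eq:erg} and $|\nabla L|\le C\Gamma m$.

Next apply Lemma \ref{L:pert} to two constant parameters, with the same data and the same $h$. It gives
\[
|P_\theta^k\bar G(h;\theta)-P^k_{\theta'}\bar G(h;\theta')|\le C\Gamma^3m^2(R+m)|\theta-\theta'|.
\]
Taking $R=0$ and $k\to\infty$ yields the Lipschitz constant of $\nabla L$. The $k$-th term of $V(h;\theta)-V(h;\theta')$ is at most $C_R\min(q^k,|\theta-\theta'|)\le C_Rq^{k/2}|\theta-\theta'|^{1/2}$. This and \eqref{eq:erg} prove \eqref{eq:V}. The Poisson equation follows by shifting the index of summation.
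\end{proof}

\section{A-priori Bounds and Convergence}\label{S:conv}

We first find how fast the parameter may move without destroying the forgetting. Write $\hat J_t=\partial_sg(\bS_t,X_t;\theta_t)$. For a sufficiently small $c>0$, put
\[
\nu=c\,m^{-5/2}\quad\text{if }C_\phi\le4,\qquad\nu=c\,m^{-3}\Gamma^{-2}\quad\text{if }C_\phi>4.
\]
The next two lemmas hold along every admissible input sequence.

\begin{lemma}\label{L:speed}
If $|\theta_{k+1}-\theta_k|\le\nu$ for $t\le k<t+m$, then $|\hat J_{t+m-1}\cdots\hat J_t|\le\frac34$.
\end{lemma}

\begin{proof}
Take $t=0$, and compare with the network frozen at $\theta_0$ and started at $\bS_0$. For $k\le m$ we have $|\theta_k-\theta_0|\le m\nu$. Lemma \ref{L:pert} then gives $2|\bS_k-S_k|\le\Delta:=C\Gamma m^2\nu$. It suffices to bound by $\frac14$ the norm of
\begin{equation}\label{eq:tel}
\hat J_{m-1}\cdots\hat J_0-J_{m-1}\cdots J_0=\sum_{k<m}\hat J_{m-1}\cdots\hat J_{k+1}(\hat J_k-J_k)J_{k-1}\cdots J_0 .
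\end{equation}
This norm is at most $Cm\Gamma\Delta$, which settles the case $C_\phi>4$.

Now let $C_\phi\le4$, so that all Jacobians have norm at most one. Take a unit vector $\xi_0$, and set $\xi_{k+1}=J_k\xi_k$ and $w_k=\sW(\theta_0)\xi_k$. By \eqref{eq:J},
\[
|\xi_{k+1}|^2=|(I-D_k^2)w_k|^2\le|w_k|^2-|D_kw_k|^2\le|\xi_k|^2-|D_kw_k|^2 .
\]
Hence $\sum_{k<m}|D_kw_k|^2\le1$, and so $\sum_{k<m}|D_kw_k|\le\sqrt m$. The matrix $\hat D_k=\mathrm{diag}(2\bS_{k+1}-1)$ satisfies $|\hat D_k-D_k|\le\Delta$, and
\[
(\hat J_k-J_k)\xi_k=(I-\hat D_k^2)\big(\sW(\theta_k)-\sW(\theta_0)\big)\xi_k-(\hat D_k-D_k)^2w_k-2(\hat D_k-D_k)D_kw_k .
\]
So \eqref{eq:tel} has norm at most $Cm^2\nu+m\Delta^2+2\sqrt m\,\Delta$. This is at most $\frac14$ when $c$ is small.
\end{proof}

\begin{lemma}\label{L:boot}
There is $c'>0$, depending only on $K$ and $C_\phi$, such that if $\alpha_\tau\Gamma(|\hS_\tau|+m)\le c'\nu$ at some time $\tau$, then $\sup_t|\hS_t|<\infty$.
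\end{lemma}

\begin{proof}
Let $R=\Gamma(|\hS_\tau|+4m\sup|\partial_\theta g|)$. Suppose that $|\hS_k|\le R$ for $\tau\le k<t$. For these $k$ we have $|\theta_{k+1}-\theta_k|\le C\alpha_\tau(1+R)\le\nu$, if $c'$ is small. Lemma \ref{L:speed} gives $|\hat J_{t-1}\cdots\hat J_k|\le\Gamma(3/4)^{\lfloor(t-k)/m\rfloor}$ for $\tau\le k\le t$. Variation of constants then gives $|\hS_t|\le R$, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{L:conv}
Almost surely on the event $\{\sup_t|\hS_t|<\infty\}$, we have $\nabla L(\theta_t)\to0$.
\end{lemma}

\begin{proof}
Let $\hat H_t=(U_t,\bS_t,\hS_t)$ and $V_t=V(\hat H_t;\theta_t)$. The Poisson equation gives
\[
G_t=\nabla L(\theta_t)+M_{t+1}+(V_t-V_{t+1})+e_t ,
\]
where $e_t=V(\hat H_{t+1};\theta_{t+1})-V(\hat H_{t+1};\theta_t)$ and
\[
M_{t+1}=G_t-\bar G(\hat H_t;\theta_t)+V(\hat H_{t+1};\theta_t)-P_{\theta_t}V(\hat H_t;\theta_t).
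\]
The term $M_{t+1}$ has mean zero given $U_0,\dots,U_t,\eta_0,\dots,\eta_{t-1}$.

Let $\tau=\inf\{t:|\hS_t|>R\}$. For $t<\tau$ we have $|\hS_{t+1}|\le C(R+1)$. So all the terms above are bounded by $C_R$, and $|e_t|^2\le C_R\alpha_t$ by \eqref{eq:V}. Taylor's formula and Young's inequality yield
\[
L(\theta_{t+1})\le L(\theta_t)-\tfrac12\alpha_t|\nabla L(\theta_t)|^2-\alpha_t\nabla L(\theta_t)^\top(M_{t+1}+V_t-V_{t+1})+C_R\alpha_t^2 .
\]
Sum over $t<T\wedge\tau$ and take expectations. The martingale terms vanish. Summation by parts bounds the terms containing $V$ by $C_R(\alpha_0+\sum_t\alpha_t^2)$, because $\alpha_t$ is monotone and $\nabla L$ is bounded and Lipschitz. Since $L\ge0$, we obtain $\sum_{t<\tau}\alpha_t|\nabla L(\theta_t)|^2<\infty$ almost surely.

On $\{\tau=\infty\}$ the numbers $y_t=|\nabla L(\theta_t)|$ satisfy $|y_{t+1}-y_t|\le C_R\alpha_t$. Hence $|y_{t+1}^3-y_t^3|\le C_R(\alpha_ty_t^2+\alpha_t^3)$, which is summable, and $y_t$ converges. The limit is zero because $\sum_t\alpha_t=\infty$. Now let $R\to\infty$.
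\end{proof}

\begin{proof}[Proof of Theorem \ref{T:conv}]
By Lemma \ref{L:conv} it suffices to bound $\hS_t$. In case (a) this follows from $|\hat J_t|\le C_\phi/4<1$. In case (b) we have $|\hat J_t|\le1$, so $|\hS_t|\le Ct$. Lemma \ref{L:boot} then applies at any time $\tau$ with $(\tau+m)\alpha_\tau<c_0m^{-5/2}$. In case (c) it applies at $\tau=0$. Finally, if $C_\phi=4$ and $\liminf_t\alpha_t|\hS_t|<c_0m^{-5/2}$, it applies at some late time, because $\alpha_tm\to0$.
\end{proof}

\section{Construction of the Counterexample}\label{S:example}

From now on $n$ is a sufficiently large multiple of $4$, and
\[
\delta=1000\,n^{-3/2},\qquad v=\delta/n,\qquad \mu=1+\kappa\in[1,2].
\]
We use $\kappa=0$ for Theorem \ref{T:four} and a small $\kappa>0$ for Theorem \ref{T:above}.

\subsection{The data}

Each time step carries a triple $(x_t,a_t^*,r_t)\in[-1,1]\times[0,\delta]\times[-1,1]$, which determines the input and the label:
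\[
X_t=\Big(-\tfrac34(1+x_ta_t^*),\ -\tfrac34(1+x_ta_t^*),\ \tfrac12x_t\Big),\qquad Y_t=3+r_t .
\]
A \emph{period} consists of six blocks of $n$ steps. At step $k=0,\dots,n-1$ of each block the triple is as follows.
\[
\begin{array}{c|cccccc}
\text{block}&1&2&3&4&5&6\\\hline
x&1&0&-1&1&0&-1\\
a^*&0&kv&\delta&\delta&\delta-kv&0\\
r&0&1&0&0&-1&0
\end{array}
\]
An \emph{epoch} consists of $Q$ periods, then one step $(\varepsilon,0,0)$, and then, with probability $\frac12$, one step $(0,0,0)$. The integer $Q$ and the number $\varepsilon\in(0,1]$ are chosen in Section \ref{S:trap}. Throughout an epoch, $a^*_{t+1}=a^*_t+vr_t$.

The data consist of a deterministic \emph{preamble} of length $T\ge0$, followed by independent epochs. The position in this program is a finite Markov chain with one recurrent class. The optional step makes that class aperiodic. Any two inputs are within max-distance $1$. By Lemma \ref{L:embed}, the data satisfy Assumption \ref{A:data}.

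\subsection{The network}

Fix a smooth non-decreasing function $\phi_0$ that equals the identity on $[-1,1]$, equals $4$ on $[5,\infty)$, and equals $-2$ on $(-\infty,-5]$. Take $N=1$, $d=3$, $\phi=\mu\phi_0$ and $\lambda=\phi_0/2$. Then $|\phi|\le4\mu$, and Assumption \ref{A:net} holds with an absolute constant $K_0$. In the variable $u=2S-1$ the network is
\begin{equation}\label{eq:u}
u_{t+1}=\tanh\big(\mu\,[\,w(1+u_t)-\bar a(1+x_ta^*_t)+ax_t\,]\big),
\end{equation}
where
\[
w=\frac{\phi_0(W)}4\in[-\tfrac12,1],\qquad\bar a=\frac{\phi_0(A^1)+\phi_0(A^2)}8,\qquad a=\frac{\phi_0(A^3)}{12}.
\]
We first check that every frozen network forgets.

\begin{lemma}\label{L:forget}
Let $\kappa=0$. Over one period, $|\partial u_{6n}/\partial u_0|\le\frac14$ for every $\theta$ and every $u_0\in[-1,1]$.
\end{lemma}

\begin{proof}
The derivative equals $w^{6n}\prod_{t=1}^{6n}(1-u_t^2)$. Suppose that it exceeds $\frac14$. Then $\sum_{t=1}^{6n}u_t^2<2$. Since $w\ge-\frac12$, we also have $1-1/n\le w\le1$.

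On each of the blocks 1, 4 and 6 the recursion is $u_{t+1}=\tanh(wu_t+\psi)$ with a constant $\psi$, namely
\[
\psi_1=w-\bar a+a,\qquad\psi_4=w-\bar a(1+\delta)+a,\qquad\psi_6=w-\bar a-a .
\]
This map is increasing, so $u_t$ is monotone on the block. The first and last quarters of the block contain times $t_1$ and $t_2$ at which $u_t^2\le8/n$. By monotonicity the same bound holds on all of $[t_1,t_2]$. Average the identity
\[
\psi=(u_{t+1}-u_t)+(1-w)u_t+(\artanh u_{t+1}-u_{t+1})
\]
over $t_1\le t<t_2$. We have $t_2-t_1\ge n/2$, and $|\artanh u-u|\le|u|^3$ for $|u|\le\frac12$. Therefore $|\psi|\le13\sqrt8\,n^{-3/2}\le40n^{-3/2}$.

From $\psi_1+\psi_6=2(w-\bar a)$ we get $\bar a\ge\frac12$. But then $500n^{-3/2}\le\bar a\delta=\psi_1-\psi_4\le80n^{-3/2}$, a contradiction.
\end{proof}

Any $13n$ consecutive steps after the preamble contain a full period. So for $\kappa=0$ the problem without preamble forgets in $13n$ steps.

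\subsection{The gradient of the loss}

Let $\Theta_0$ be the open set on which $A^1,A^2,W,B,b>5$ and $|A^3|<1$. On $\Theta_0$ we have $w=\bar a=1$, $a=A^3/12$ and $\hat y=u+3$. Hence $L(\theta)=\mathcal L(a)$ depends only on $a$, and $|\nabla L|=|\mathcal L'(a)|/12$. The preamble does not affect $\mathcal L$.

\begin{lemma}\label{L:grad}
Let $\kappa=0$. Then $\sum_{0\le k<n/2}|\mathcal L'(kv)|\ge cn^2$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
For $a\in[0,\delta]$ the frozen network is $u_{t+1}=\tanh(u_t+x_t(a-a_t^*))$. The number $\bar u=\limsup_t|u_t|$ satisfies $\bar u^3/3\le\artanh\bar u-\bar u\le\delta$. Writing $\langle\cdot\rangle$ for long-run averages of expectations, we obtain
\[
\mathcal L(a)=\tfrac12\langle r^2\rangle-\langle ur\rangle+O(1/n).
\]
We compare two values of $a$, using \eqref{eq:tanh} whenever $u_{t+1}=\tanh u_t$.

Let $a=0$. Then $u_{t+1}=\tanh u_t$ from the start of block 5 to the end of the next block 2. So $u_t$ keeps its sign, and these two blocks contribute to $\sum u_tr_t$ with opposite signs. Each contribution is at most $1+\sum_{1\le k<n}\sqrt{3/(2k)}\le1+\sqrt{6n}$ in absolute value. Together they contribute at most $\frac52\sqrt n$.

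Let $a=\delta/2$. In block 1 we have $u_{t+1}=\tanh(u_t+\delta/2)\ge\tanh u_t$, so $u_t\ge-\sqrt{3/n}$ after $n/2$ steps. For $|u|\le8/\sqrt n$,
\[
\tanh(u+\delta/2)-u\ge\delta/2-\tfrac13(9/\sqrt n)^3\ge250\,n^{-3/2}.
\]
So $u_t$ passes $8/\sqrt n$ during the remaining $n/2$ steps. It stays above that level because the map is increasing. Block 2 therefore contributes at least $\sum_{k<n}(n/64+k)^{-1/2}\ge\frac74\sqrt n$. The same argument applies to blocks 4 and 5 with the signs reversed. Each period contributes at least $\frac72\sqrt n$.

Periods occur at a rate of at least $1/(7n)$. Hence $\mathcal L(0)-\mathcal L(\delta/2)\ge1/(8\sqrt n)$ for large $n$. By Proposition \ref{P:frozen}, $\mathcal L'$ is $Cn^3$-Lipschitz with $C$ absolute. Thus
\[
\frac1{8\sqrt n}\le v\sum_{k<n/2}|\mathcal L'(kv)|+Cn^4v^2 .
\]
Since $v=1000n^{-5/2}$, the last term is $O(1/n)$, and the claim follows.
\end{proof}

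\section{Non-convergence as $t\to\infty$}\label{S:trap}

Start RTRL at $\theta_0\in\Theta_0$ with $\bS_0=\frac12$. Since $\phi'$ and $\lambda'$ vanish on $(5,\infty)$, only $A^3$ moves, and only the corresponding entry $\hS^{A^3}_t$ of $\hS_t$ is nonzero. Put
\[
u_t=2\bS_t-1,\qquad a_t=A_t^3/12,\qquad z_t=a_t-a_t^*,\qquad p_t=24\hS_t^{A^3},\qquad\beta_t=\alpha_t/144 .
\]
As long as $|a_t|<1/12$, the algorithm \eqref{eq:rtrl} is exactly
\begin{align}
u_{t+1}&=\tanh\big(\mu(u_t+x_tz_t)\big),\notag\\
p_{t+1}&=\mu(1-u_{t+1}^2)(p_t+x_t),\notag\\
a_{t+1}&=a_t-\beta_tp_t(u_t-r_t).\label{eq:red}
\end{align}
If $u_t=0$ and $\beta_tp_t=v$, then $a_t$ moves in step with $a_t^*$. We show that this regime is attracting.

\subsection{Linear stability of the oscillation}

Measure time from the start of an epoch. For $0\le\beta\le v/n$ put
\[
\Xi_t=-n+\sum_{k<t}x_k\in[-n,0],\qquad\bar q_t=v+\beta\,\Xi_t\in[0,v],\qquad
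M_t=\begin{pmatrix}1&x_t\\-\bar q_t&1\end{pmatrix}.
\]
Note that $\bar q_t=v$ whenever $r_t\neq0$. The matrices $M_t$ will be the linearization of the dynamics of $(u,z)$.

\begin{lemma}\label{L:mono}
Let $M(\beta)=M_{6n-1}\cdots M_0$. For each large $n$ there is an integer $Q$ such that $|M(\beta)^Q|\le\frac1{16}$ for all $\beta\in[0,v/n]$.
\end{lemma}

\begin{proof}
Over a period $\sum x_t=0$, and $2x_t\Xi_t=\Xi_{t+1}^2-\Xi_t^2-x_t^2$. Hence $\sum x_t\bar q_t=-2\beta n$, and
\[
0<\det M(\beta)=\prod_t(1+x_t\bar q_t)<e^{-2\beta n}\le1 .
\]
The middle inequality is strict because some $x_t\bar q_t$ is nonzero.

We claim that the eigenvalues of $M(\beta)$ are not real. Use the coordinates $(u-\Xi_tz,\,nz)$, which are the same at $t=0$ and $t=6n$. Put $\xi_t=\Xi_t/n$, $\pi_t=\bar q_t/(nv)$ and $h=n^2v=1000n^{-1/2}$. In these coordinates $M_t$ becomes
\[
I+h\pi_t\begin{pmatrix}\xi_{t+1}&\xi_{t+1}\xi_t\\-1&-\xi_t\end{pmatrix}.
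\]
We have $\sum_t\pi_t\le6$ and $|\xi_{t+1}-\xi_t|\le1/n$. So $M(\beta)$ is similar to $I+h(\mathsf B+O(n^{-1/2}))$, uniformly in $\beta$, where
\[
\mathsf B=\sum_{t<6n}\pi_t\begin{pmatrix}\xi_t&\xi_t^2\\-1&-\xi_t\end{pmatrix},\qquad\operatorname{tr}\mathsf B=0,\qquad\det\mathsf B=\sum_{s<t}\pi_s\pi_t(\xi_s-\xi_t)^2 .
\]
Now $\pi_t\ge(1+\xi_t)/n$. Blocks 2 and 5 put weight $2$ on $\xi=0$, and block 1 puts weight at least $\frac18$ on $[-\frac34,-\frac14]$. Thus $\det\mathsf B\ge\frac1{64}$. The entries of $\mathsf B$ are at most $6$ in absolute value, so the discriminant of $M(\beta)$ is negative for large $n$. This proves the claim.

Both eigenvalues therefore have modulus $\sqrt{\det M(\beta)}<1$. Each $M(\beta)$ is a strict contraction in some norm, and so are all nearby matrices. By compactness, $M(\beta)^Q\to0$ uniformly in $\beta$.
\end{proof}

\subsection{A trapping region}

Fix $Q$ as in Lemma \ref{L:mono}. It remains to control $\beta_tp_t$, which is neutral at the linear level. The step with $x=\varepsilon$ pushes it up. If it exceeds $v$, then $a_t$ overshoots, $u_t$ is excited, and the factor $1-u_{t+1}^2$ pushes it down again.

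\begin{proposition}\label{P:trap}
For each large $n$ there are $\varepsilon,\kappa_0,\chi,C_n>0$ such that the following holds for $0\le\kappa\le\kappa_0$. Suppose that
\begin{equation}\label{eq:sched}
\beta_T\le v/n\qquad\text{and}\qquad1-\beta_{t+1}/\beta_t\le\chi(\kappa+\beta_t)\quad\text{for all }t\ge T.
\end{equation}
Suppose also that the solution of \eqref{eq:red} with $u_0=p_0=a_0=0$ satisfies
\begin{equation}\label{eq:entry}
u_t=z_t=0\quad\text{for }t\le T,\qquad p_T=v/\beta_T-n .
\end{equation}
Then for all $a_0$ in a neighbourhood of $0$, along every data path, $|a_t|<1/12$ for all $t$ and
\[
\limsup_{t\to\infty}\big(|u_t|+|a_t-a_t^*|+|\beta_tp_t-v|\big)\le C_n\sqrt\kappa .
\]
\end{proposition}

\begin{proof}
Consider one epoch, of length $\ell\in\{6nQ+1,6nQ+2\}$, and measure time from its start. Let $\beta$ be the rate at the start, and write $\beta_t=(1-\vartheta_t)\beta$. Put
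\[
q_t=\beta p_t,\qquad\zeta=(u_0,z_0),\qquad e=\beta(p_0+n)-v,\qquad\omega=\varepsilon\beta+\kappa v,\qquad\Delta=|\zeta|+|e|+\omega .
\]
Primes denote the values at the start of the next epoch. Constants in this proof may depend on $n$ and $Q$, but not on $\varepsilon$, $\kappa$ or $\beta$. Once $\varepsilon$ has been chosen, we take $\chi=\min(\varepsilon,v)/(4(6nQ+2))$. Then \eqref{eq:sched} gives $0\le\vartheta_t\le\omega/4$. Note also that $\kappa=O(\omega)$.

\emph{Step 1: expansion over one epoch.} The last two equations of \eqref{eq:red} read
\begin{align}
q_{t+1}&=q_t+\beta x_t+(\kappa-\mu u_{t+1}^2)(q_t+\beta x_t),\label{eq:q}\\
z_{t+1}&=z_t-(1-\vartheta_t)q_tu_t+\big((1-\vartheta_t)q_t-v\big)r_t.\notag
\end{align}
When $\zeta$, $e$, $\kappa$ and all $\vartheta_t$ vanish, the solution is $u_t=z_t=0$, $q_t=\bar q_t$. The solution depends smoothly on these quantities, uniformly in $\beta\in[0,v/n]$ and $\varepsilon\in[0,1]$. So for small $\Delta$ we have $u_t,z_t=O(\Delta)$. Then \eqref{eq:q} gives $q_t=\bar q_t+e+O(\omega+\Delta^2)$. Consequently
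\begin{equation}\label{eq:lin}
u_{t+1}=u_t+x_tz_t+O(\Delta^2),\qquad z_{t+1}=z_t-\bar q_tu_t+e\,r_t+O(\omega+\Delta^2).
\end{equation}
The one or two matrices $M_t$ at the end of the epoch have norm at most $2$. By Lemma \ref{L:mono}, $|\zeta'|\le\frac14|\zeta|+O(|e|+\omega+\Delta^2)$. Hence there is $C_1$ such that, for small $\Delta$,
\begin{equation}\label{eq:zeta}
|\zeta'|\le\tfrac12|\zeta|+C_1(|e|+\omega).
\end{equation}
Next let $\tilde e=q_\ell+\beta n-v$. Summing \eqref{eq:q} and using $\sum_tx_t=\varepsilon$ gives
\begin{equation}\label{eq:e}
\tilde e=e+\varepsilon\beta+\kappa\sum_{t=1}^\ell\bar q_t-\sum_{t=1}^\ell\bar q_tu_t^2+O(\omega\Delta+\Delta^3).
\end{equation}
Here $\omega\le\varepsilon\beta+\kappa\sum_t\bar q_t\le C\omega$. Since $e'=\tilde e-\vartheta_\ell(v+\tilde e)$, we have $\tilde e-\omega/4\le e'\le\tilde e$ for small $\Delta$.

\emph{Step 2: a nonzero $e$ excites the neuron.} Let $\bar u=\max\{|u_t|:n-1\le t\le2n+1\}$. At these times $\Xi_t\ge-1$, so $\bar q_t\ge v/2$. Since $x_{n-1}=1$ and $x_{2n}=-1$, the first equation of \eqref{eq:lin} gives $z_{n-1},z_{2n}=O(\bar u+\Delta^2)$. Summing the second over $n-1\le t<2n$ gives $z_{2n}-z_{n-1}=ne+O(\bar u+\omega+\Delta^2)$. Thus $e=O(\bar u+\omega+\Delta^2)$. As every $\bar q_t$ is nonnegative, there is $c_1>0$ with
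\begin{equation}\label{eq:drain}
\sum_t\bar q_tu_t^2\ge\tfrac v2\,\bar u^2\ge2c_1e^2-C(\omega+\Delta^2)^2 .
\end{equation}

\emph{Step 3: invariance.} Consider the region
\begin{equation}\label{eq:cone}
0\le e\le\varrho,\qquad|\zeta|\le4C_1(e+\omega).
\end{equation}
In it $\Delta=O(e+\omega)$. Choose $\varrho$ small, and then $\varepsilon$ and $\kappa_0$ small, which makes $\omega$ small. By \eqref{eq:e} and \eqref{eq:drain}, there is $C_2$, independent of these choices, such that in the region
\begin{align}
e'&\ge e+\tfrac34\omega-C(e+\omega)^2\ge\tfrac34e+\tfrac12\omega,\label{eq:low}\\
e'&\le e-2c_1e^2+C\omega+C(e+\omega)^3\le e-c_1e^2+C_2\omega.\label{eq:up}
\end{align}
We may also assume that $e\mapsto e-c_1e^2$ is increasing on $[0,\varrho]$, that $C_2\omega<c_1\varrho^2$, and that $|a_t|\le\delta+O(\Delta)<1/12$ throughout the epoch.

Since $\omega>0$, these inequalities give $0<e'<\varrho$. Moreover $\omega'\ge\omega/2$, so \eqref{eq:low} gives $e'+\omega'\ge\frac34e+\omega$. By \eqref{eq:zeta},
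\[
|\zeta'|\le3C_1(e+\omega)<4C_1(e'+\omega').
\]
So an epoch of either length maps the region \eqref{eq:cone} into the interior of the region for the next epoch.

By \eqref{eq:entry}, the solution with $a_0=0$ has $\zeta=0$ and $e=0$ at time $T$. It therefore lies in the interior after the first epoch, for both possible lengths. By continuity the same is true for all $a_0$ near $0$. These solutions then satisfy \eqref{eq:cone} at the start of every later epoch.

\emph{Step 4: the limit.} Along the epochs, $\omega\to\kappa v$. Taking the upper limit in \eqref{eq:up} gives $c_1(\limsup e)^2\le C_2\kappa v$. Hence $\limsup\Delta=O(\sqrt\kappa)$. Within an epoch, $u_t$, $z_t$ and $\beta_tp_t-v$ are all $O(\Delta+\beta)$, and $\beta\to0$. This completes the proof.
\end{proof}

\subsection{Entering the trapping region}

It remains to build up $p_T$ as in \eqref{eq:entry} while every frozen network keeps forgetting.

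\begin{proof}[Proof of Theorem \ref{T:four}]
Let $\kappa=0$, and let $n$ be the largest multiple of $4$ with $13n\le m$. Then $m\le14n$ for large $m$. Put $\epsilon_m=\chi/144$. We have
\[
1-\beta_{t+1}/\beta_t\le144\,\beta_t\,(1/\alpha_{t+1}-1/\alpha_t).
\]
So by \eqref{eq:bad}, condition \eqref{eq:sched} holds with $T=7nJ$ for some large integer $J$. Put $R_j=v/\beta_{7nj}$. This sequence is non-decreasing and $R_J\ge n$. If $C_0$ is a large enough absolute constant, \eqref{eq:bad} gives $R_j\le nj$ for all $j\ge1$. The numbers $P_j=\min(nj,R_J)$ therefore satisfy
\[
P_1=n,\qquad P_{J+1}=R_J,\qquad 0\le P_{j+1}-P_j\le n,\qquad P_j\ge R_j\quad(1\le j\le J).
\]

The preamble has $J$ stages of length $7n$. Stage $j$ begins with a period in which the labels $r_t=\pm1$ are replaced by $\pm v/(\beta_tP_j)$. These lie in $[-1,1]$, because $t<7nj$ and $P_j\ge R_j$. The stage ends with $n$ steps $((P_{j+1}-P_j)/n,0,0)$.

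We verify \eqref{eq:entry} by induction. While $u_t=z_t=0$, we have $u_{t+1}=0$ and $p_{t+1}=p_t+x_t$. So $p_t=P_j-n$ at the start of stage $j$, and $p_t=P_j$ in its blocks 2 and 5. In those blocks $a_{t+1}-a_t=\beta_tP_jr_t=\pm v$, and elsewhere $a_t$ is constant. Thus $z_{t+1}=0$. Finally $p_T=R_J-n=v/\beta_T-n$.

Consecutive periods start at most $7n$ steps apart, in the preamble as well as afterwards. So any $m\ge13n$ consecutive steps contain the inputs of a full period. By Lemma \ref{L:forget} and $|J_t|\le1$, the problem forgets in $m$ steps.

Proposition \ref{P:trap} now applies to all $\theta_0\in\Theta_0$ with $|A^3_0|$ small. It gives $a_t-a^*_t\to0$ and $\alpha_t|\hS_t|=6\beta_t|p_t|\to6v$. Each level $a^*=kv$ is visited in every period and has stationary probability at least $1/(7n)$. The law of the data chain converges to its stationary law. By bounded convergence and Lemma \ref{L:grad},
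\begin{equation}\label{eq:final}
\liminf_{t\to\infty}\E|\nabla L(\theta_t)|\ge\frac1{84n}\sum_{k<n/2}|\mathcal L'(kv)|\ge cm .
\end{equation}
Likewise $\limsup_t|\nabla L(\theta_t)|\ge\frac1{12}\max_{k<n/2}|\mathcal L'(kv)|\ge cm$ along every path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:above}]
Fix one large $n$, and put $m_1=13n$. We first choose $\kappa\in(0,\kappa_0]$, with $4\mu\le C_\phi$ and $\mu^{m_1}\le2$.

The epochs contain finitely many words of length $m_1$, and $(w,\bar a,a,u_0)$ in \eqref{eq:u} ranges over a compact set. By Lemma \ref{L:forget} and continuity, all these words are forgetting when $\kappa$ is small. The bound \eqref{eq:erg} for the problem without preamble is then uniform in $\kappa$, so $\mathcal L'(a)$ is jointly continuous in $(a,\kappa)$. By Lemma \ref{L:grad}, there is a level $kv$ at which $\mathcal L'\neq0$ when $\kappa=0$. Fix $\kappa$ so small that $|\mathcal L'|$ is bounded away from zero within distance $2C_n\sqrt\kappa$ of this level. As in \eqref{eq:final}, the conclusion of Proposition \ref{P:trap} then gives a positive lower bound on $\liminf_t\E|\nabla L(\theta_t)|$, independent of $m$.

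Let $T=\lfloor m/(4m_1)\rfloor$. If $c$ is small and $m$ is large, then $cm\le T\le m$. The hypotheses then give \eqref{eq:sched} and
\[
0\le v/\beta_T-n\le144\,v\,e^{cm}\le\mu^T .
\]
Let the preamble consist of $T$ steps $(\bar x,0,0)$. During it $u_t=z_t=0$, and $p_T=\bar x\sum_{k=1}^T\mu^k$. So \eqref{eq:entry} holds for a suitable $\bar x\in[0,1]$, and Proposition \ref{P:trap} applies.

Finally, consider any $m$ consecutive steps. At most $T$ of them lie in the preamble, and these multiply the frozen derivative by at most $2^T$. The others split into at least $3T$ words of length $m_1$ and a remainder, which costs a factor of at most $2$. The derivative is therefore at most $2^{1-2T}\le\frac12$, and the problem forgets in $m$ steps.
\end{proof}

\begin{remark}
The preamble depends on the schedule, but the exponent $7/2$ does not rely on it. Let $\kappa=0$ and $\alpha_0=144v/n$, which is of order $n^{-7/2}$. Suppose that $1/\alpha_{t+1}-1/\alpha_t\le\chi/144$ for all $t$. Then \eqref{eq:sched} and \eqref{eq:entry} hold with $T=0$, so the data chain is irreducible. A stationary version of this chain begins at the start of an epoch with positive probability. Hence $\E|\nabla L(\theta_t)|$ fails to tend to zero for stationary data too.
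\end{remark}

\begin{remark}
The example uses clipping functions that are constant near infinity, which the architecture of \cite{LSS} allows, to hold five of the six parameters fixed. We do not know whether the same lower bound holds for strictly increasing $\phi$ and $\lambda$. Theorem \ref{T:conv} covers both kinds. It also gives a remedy: one reset of $\hS_t$ to zero, at a fixed time after $\alpha_t$ has fallen below $\alpha^*(m)$, restores convergence.
\end{remark}

\appendix

\section{Finite Chains as Contractive Data}

\begin{lemma}\label{L:embed}
Consider a finite Markov chain with one recurrent class, which is aperiodic. Suppose that each state $i$ carries a label and an input $X(i)\in[-1,1]^d$, with $\|X(i)-X(j)\|_{\max}\le1$ for all $i,j$. Then there is an injective map $Z$ such that $(X,Z)$ satisfies Assumption \ref{A:data}.
\end{lemma}

\begin{proof}
Let $\tau(i,j)<\infty$ be the expected meeting time of two independent copies started at $i$ and $j$, and let $\bar\tau$ be its maximum. Define $D(i,j)^2=\mathbf 1_{i\ne j}+\tau(i,j)/\bar\tau$. The nonzero values of $D$ lie in $[1,\sqrt2]$, so $D$ is a metric. Fr\'echet's embedding $Z(i)=(D(i,k)-1)_k$ takes values in $[-1,1]$ and is an isometry for the max-norm. So is $i\mapsto(X(i),Z(i))$. For $i\ne j$, one step of the independent coupling gives
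\[
\E\,D(i',j')^2\le1+\frac{\tau(i,j)-1}{\bar\tau}\le\Big(1-\frac1{2\bar\tau}\Big)D(i,j)^2 .
\]
This is the required contraction. The label is a function on a finite set, so it is bounded and Lipschitz.
\end{proof}

\section{Iterates of the Hyperbolic Tangent}

Comparing power series gives $y^2\le\sinh^2y\le y^2/(1-y^2/3)$, where the upper bound is for $y^2<3$. Hence $y^{-2}-\frac13\le\sinh^{-2}y\le y^{-2}$ for all $y\ne0$. Equivalently, $\frac23\le\coth^2y-y^{-2}\le1$. So if $u_{k+1}=\tanh u_k$ and $u_0\ne0$, then
\begin{equation}\label{eq:tanh}
\big(u_0^{-2}+k\big)^{-1/2}\le|u_k|\le\big(u_0^{-2}+\tfrac23k\big)^{-1/2}.
\end{equation}

\end{document}
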